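# Progressive Hedging with Arbitrary Augmentation Parameters: Exact Complexity and an Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex multistage stochastic programs, we determine how the accuracy attainable by scenario decomposition depends on the augmentation parameters used in the subproblems. Given bounds on the distances to a primal and a dual solution, and any prescribed sequence of positive parameters, we compute exactly the smallest duality gap that a deterministic method can guarantee in all dimensions. A variant of Progressive Hedging that uses these bounds attains this value, with one subproblem per scenario and iteration. It follows that the parameter of iteration $k$ may differ from its ideal value by a factor $k$, in either direction, with no loss in the optimal guarantee, and that this range cannot be enlarged. A mismatch of at most a factor $\kappa$ delays the guarantee by at most $2\kappa$ iterations. When the size of the feasible sets is also bounded, we obtain upper and lower bounds that agree up to absolute constants. These cover adaptively chosen parameters and every mixture of augmented subproblems with dual function evaluations.

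*Keywords:* Progressive Hedging, bundle methods, variable stepsizes, oracle complexity, Douglas–Rachford splitting.

*2020 Mathematics Subject Classification:* 90C15, 90C25, 90C60, 65K05.

## 1. Introduction and motivation

We study the convex stochastic program

$$\min_x\ \sum_{s=1}^S p_sf_s(x_s)\quad\text{s.t.}\quad x_s\in C_s\ \ (s=1,\dots,S),\quad x\in\mathcal N. \tag{1}$$

Scenario $s$ has probability $p_s>0$, a convex cost $f_s:\mathbb R^n\to\mathbb R$ and a nonempty compact convex set $C_s$. The subspace $\mathcal N$ consists of the non-anticipative policies.

The Progressive Hedging (PH) algorithm [20] solves (1) through separate scenario subproblems, each containing a quadratic term with weight $t$. Its speed is very sensitive to this augmentation parameter, and much work has gone into letting $t$ vary. For Douglas–Rachford splitting, of which PH is an instance, the usual convergence results require the changes in $t$ to be summable [2, 11, 14]. Projective splitting [9] accepts arbitrary values in a compact interval.

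The Bundle Progressive Hedging (BPH) algorithm of Atenas and Sagastizábal [3] obtains a variable parameter and a stopping test by evaluating the dual function at every iteration. Its serious steps converge linearly under an error bound. The analysis of its null steps requires the parameter to stabilize, and gives no bound on the total number of iterations.

These results give conditions under which changing $t$ is safe. We ask how much accuracy a given sequence $t_1,\dots,t_N$ can deliver at all, and whether extra dual evaluations increase it.

Suppose that a primal solution and a multiplier lie within distances $R_x$ and $R_w$ of the starting point. For $\rho>0$, put $\kappa_k=\max\{t_k/\rho,\rho/t_k\}$ and define $A_k=A_k(\rho)$ by

$$A_0=0,\qquad A_k=A_{k-1}+\alpha_k,\qquad \alpha_k=\min\Big\{1,\ \frac{1+\sqrt{1+4\kappa_kA_{k-1}}}{2\kappa_k}\Big\}. \tag{2}$$

Our main result, Theorem 5.1, states that the best duality gap a deterministic method can guarantee in all dimensions is exactly

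$$V(t_1,\dots,t_N)=\min_{\rho>0}\ \frac{\rho R_x^2+R_w^2/\rho}{4A_N(\rho)}. \tag{3}$$

Allowing any fixed number of dual function evaluations does not change this value. Writing $\rho_*=R_w/R_x$, we deduce three facts.

- The least possible value is $R_xR_w/(2N)$. It is reached if and only if $\rho_*/k\le t_k\le k\rho_*$ for every $k\le N$.
- If the parameters vary arbitrarily in $[\rho_*/\kappa,\kappa\rho_*]$ and $N>2\kappa$, then $V\le R_xR_w/(2(N-2\kappa))$. For PH and BPH, such a mismatch can multiply the error by a factor of order $\kappa$.
- The value $V$ tends to zero if and only if $\sum_k\min\{\sqrt{t_k},1/\sqrt{t_k}\}=\infty$.

The exactly optimal algorithm uses $R_x$ and $R_w$ in its coordination step. A second version replaces $R_w$ by a target accuracy and bounds on $t_k$, at the cost of a factor two in the leading term of the iteration count.

If the size of the sets $C_s$ is bounded as well, dual evaluations do have some value. Theorem 5.3 then assigns an explicit weight to each parameter $t\ge0$. Up to absolute constants, a given accuracy is attainable precisely when the weights of the parameters used add up to one.

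The closest earlier result concerns a single convex function without coupling constraints. In that setting the accelerated proximal point method of [4, 10, 15] is exactly optimal for any prescribed stepsizes, as Jang, Das Gupta and Ryu proved [12], building on [8]. Their setting corresponds to the limit $R_w\to0$ of ours, where a small $t$ is never harmful.

For coupled problems, the ergodic rate $O(1/N)$ with a fixed parameter is classical [7], and lower bounds of that order appear in [1, 19, 24]. An exact bound for the KKT residual, in a span model built on a fixed ADMM map, is given in [5]. We know of no earlier result that determines the optimal accuracy for coupled problems as a function of the parameter sequence.

Our algorithm borrows two ideas. Its invariant is Nesterov's excessive gap condition [18]; see also [17, 23]. Its interpolation between current and averaged points comes from accelerated methods, whose primal-dual versions include [6, 13, 21]. We apply this interpolation in the primal or in the dual space, according to whether $t_k$ is too large or too small. The lower bounds combine a resisting oracle [16] with convex interpolation [22].

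Section 2 describes the model of computation. Section 3 gives the algorithm, and Section 4 gives two rules for its coefficients. The complexity theorems are in Section 5, followed by comments in Section 6. Appendix A proves the lower bounds.

## 2. Scenario decomposition

### 2.1. Notation and definitions

We equip $\mathbb R^{nS}$ with the inner product $\langle u,v\rangle=\sum_sp_su_s^\top v_s$ and its norm $\|\cdot\|$. The Euclidean norm of $\mathbb R^n$ is $|\cdot|$. The orthogonal projections onto $\mathcal N$ and $\mathcal N^\perp$ are $P$ and $Q$. With $i_{C_s}$ denoting the indicator function of $C_s$, set

$$F(y)=\sum_sp_s(f_s+i_{C_s})(y_s),\qquad h(u)=\max_y\{-F(y)-\langle u,y\rangle\}.$$

The dual of (1) is the minimization of $h$ over $\mathcal N^\perp$. A *saddle point* is a pair $(x^*,w^*)\in\mathcal N\times\mathcal N^\perp$ with $F(x^*)=-h(w^*)$. This common number is the optimal value $v^*$.

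Replacing $F$ by $F(x^0+\cdot)+\langle w^0,\cdot\rangle$ moves any starting point $(x^0,w^0)\in\mathcal N\times\mathcal N^\perp$ to the origin, so we start there. For $R_x,R_w>0$, let $\mathcal P(R_x,R_w)$ be the class of programs (1) having a saddle point with $\|x^*\|\le R_x$ and $\|w^*\|\le R_w$. The dimension and the scenario tree are arbitrary.

### 2.2. Primal and dual bounds

For a program in this class and any $y,u$, we have $F(x^*)\ge-h(u)-\langle u,x^*\rangle$ and $-h(w^*)\le F(y)+\langle w^*,y\rangle$. Hence

$$-h(u)-R_x\|Pu\|\ \le\ v^*\ \le\ F(y)+R_w\|Qy\|. \tag{4}$$

We measure accuracy by the length of this interval, the usual restricted duality gap:

$$\operatorname{Gap}(y,u)=F(y)+h(u)+R_x\|Pu\|+R_w\|Qy\|.$$

### 2.3. Rounds and methods

A *round* with parameter $t\ge0$ at a pair $(x,w)\in\mathbb R^{nS}\times\mathbb R^{nS}$ returns, for every scenario, a point

$$y_s\in\operatorname*{argmin}_{z\in C_s}\Big\{f_s(z)+w_s^\top z+\frac t2|z-x_s|^2\Big\}$$

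and the value $f_s(y_s)$. When $t=0$, any minimizer may be returned. For $u=w+t(y-x)$, the optimality conditions say that $y$ minimizes $F+\langle u,\cdot\rangle$. Therefore

$$F(y)+h(u)=-\langle u,y\rangle, \tag{5}$$

and the round also provides $h(u)$.

A *method* is a deterministic rule that knows $\mathcal N$ and the probabilities, and accesses $f_s$ and $C_s$ only through rounds. It selects each round from the previous answers and finally returns a pair $(y,u)$. Its memory and its other computations are unrestricted. Any condition imposed on its parameters must hold whatever answers it receives.

An iteration of PH uses one round. An iteration of BPH uses one round with $t_k>0$ and one with $t=0$.

## 3. An aggregation scheme for arbitrary parameters

### 3.1. Statement of the algorithm

As in a bundle method, we compress past information into aggregates. Here there is one in each space: $(\bar y,\bar F)$ and $(\bar u,\bar h)$. We call them *valid* if $\bar F\ge F(\bar y)$ and $\bar h\ge h(\bar u)$.

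**Definition 3.1.** (Admissible coefficients) Numbers $\tau_k\in(0,1]$ and $\mu_k,\nu_k>0$ are admissible for the parameters $t_k>0$ if $\tau_1=1$ and

$$\mu_k\ge(1-\tau_k)\mu_{k-1},\qquad \nu_k\ge(1-\tau_k)\nu_{k-1}\qquad(k\ge2), \tag{6a}$$

$$\tau_k^2\le\min\{4\mu_k\nu_k,\ 2\mu_k/t_k,\ 2t_k\nu_k\}\qquad(k\ge1). \tag{6b}$$

---

**Algorithm 1: Aggregate Progressive Hedging**

Set $\bar y^0=\bar u^0=0$ and $\bar F_0=\bar h_0=0$. For $k=1,2,\dots$:

1. **Coefficients.** Receive $t_k>0$ and choose admissible $\tau_k,\mu_k,\nu_k$. Let $\sigma_k$ be the projection of $t_k$ onto $[\tau_k/(2\nu_k),\,2\mu_k/\tau_k]$. Put $a_k=\max\{1,t_k/\sigma_k\}$ and $b_k=\max\{1,\sigma_k/t_k\}$.

2. **Projections.** Set
$$x^k=\frac{1-\tau_k}{\mu_k}P\bar u^{k-1},\qquad w^k=\frac{1-\tau_k}{\nu_k}Q\bar y^{k-1}.$$

3. **Scenario subproblems.** Obtain $(y^k,u^k)$ from a round with parameter $t_k$ at
$$\tilde x^k=\bar y^{k-1}+\frac{x^k-\bar y^{k-1}}{a_k},\qquad \tilde w^k=\bar u^{k-1}+\frac{w^k-\bar u^{k-1}}{b_k}.$$

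4. **Aggregation.** With $h(u^k)$ given by (5), set
$$(\bar y^k,\bar F_k)=(1-\tau_ka_k)(\bar y^{k-1},\bar F_{k-1})+\tau_ka_k\,(y^k,F(y^k)),$$
$$(\bar u^k,\bar h_k)=(1-\tau_kb_k)(\bar u^{k-1},\bar h_{k-1})+\tau_kb_k\,(u^k,h(u^k)).$$

---

The parameter $t_k$ may depend in any way on the preceding iterations.

### 3.2. The basic estimate

Put $E_0=0$ and

$$E_k=\bar F_k+\bar h_k+\frac{\|P\bar u^k\|^2}{2\mu_k}+\frac{\|Q\bar y^k\|^2}{2\nu_k}.$$

The next lemma shows that a round with parameter $t_k$ acts on $E_k$ as if its parameter were $\sigma_k$. We omit the index $k$, and write $\bar y,\bar u,\bar F,\bar h$ for the aggregates of index $k-1$.

**Lemma 3.2.** (Exchange of parameters) *Perform steps 2–4 with $\tau,\mu,\nu>0$, $t,\sigma\ge0$ and numbers $a,b$ such that*

$$\min\{a,b\}=1,\qquad \tau\max\{a,b\}\le1,\qquad bt=a\sigma.$$

*If $\tau<1$, assume that the previous aggregates are valid and that (6a) holds. Then the new aggregates are valid and, with $\hat y=\bar y+a(y-\bar y)$,*

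$$E_k\le(1-\tau)E_{k-1}+\tau\sigma\Big(\frac{\tau\sigma}{2\mu}-1\Big)\|P\hat y-x\|^2+\tau\Big(\frac{\tau}{2\nu}-\sigma\Big)\|Q\hat y\|^2. \tag{7}$$

**Proof.** If $\tau=1$, then $a=b=1$ and the previous aggregates play no role. In all cases, validity follows from convexity.

Let $\hat u=\bar u+b(u-\bar u)$. Then

$$\bar y^k=(1-\tau)\bar y+\tau\hat y,\qquad \bar u^k=(1-\tau)\bar u+\tau\hat u.$$

Step 4 gives

$$\bar F_k+\bar h_k=(1-\tau)(\bar F+\bar h)+\tau\big[F(y)+h(u)+(a-1)(F(y)-\bar F)+(b-1)(h(u)-\bar h)\big].$$

For valid aggregates, (5) and the definition of $h$ imply

$$F(y)-\bar F\le-\langle u,y-\bar y\rangle,\qquad h(u)-\bar h\le-\langle u-\bar u,y\rangle.$$

Since $(a-1)(b-1)=0$, we obtain

$$\bar F_k+\bar h_k\le(1-\tau)(\bar F+\bar h)-\tau\langle\hat u,\hat y\rangle. \tag{8}$$

By step 3, $\hat y-x=a(y-\tilde x)$ and $\hat u-w=b(u-\tilde w)=bt(y-\tilde x)$. Thus $\hat u=w+\sigma(\hat y-x)$. As $x\in\mathcal N$ and $w\in\mathcal N^\perp$, it follows that $P\hat u=\sigma(P\hat y-x)$ and

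$$\langle\hat u,\hat y\rangle=\langle P\hat u,x\rangle+\sigma\|P\hat y-x\|^2+\langle w,Q\hat y\rangle+\sigma\|Q\hat y\|^2.$$

Finally, step 2 yields

$$\frac{\|P\bar u^k\|^2}{2\mu}=\frac{(1-\tau)^2\|P\bar u\|^2}{2\mu}+\tau\langle P\hat u,x\rangle+\frac{\tau^2\sigma^2}{2\mu}\|P\hat y-x\|^2,$$

$$\frac{\|Q\bar y^k\|^2}{2\nu}=\frac{(1-\tau)^2\|Q\bar y\|^2}{2\nu}+\tau\langle w,Q\hat y\rangle+\frac{\tau^2}{2\nu}\|Q\hat y\|^2.$$

Add these two identities to (8). The inner products cancel, and (6a) gives (7). □

**Theorem 3.3.** (Computable certificate) *For every program (1), every $k\ge1$ and all $R_x,R_w>0$, Algorithm 1 satisfies*

$$\operatorname{Gap}(\bar y^k,\bar u^k)\le\bar F_k+\bar h_k+R_x\|P\bar u^k\|+R_w\|Q\bar y^k\|\le\frac{\mu_kR_x^2+\nu_kR_w^2}{2}. \tag{9}$$

**Proof.** The first bound in (6b) makes the interval in step 1 nonempty. If $a_k>1$, then $\sigma_k=2\mu_k/\tau_k$ and $\tau_ka_k=\tau_k^2t_k/(2\mu_k)\le1$. If $b_k>1$, then $\sigma_k=\tau_k/(2\nu_k)$ and $\tau_kb_k=\tau_k^2/(2t_k\nu_k)\le1$.

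Lemma 3.2 therefore applies, and the last two terms of (7) are nonpositive. By induction, the aggregates are valid and $E_k\le0$. Now apply $Rr\le r^2/(2c)+cR^2/2$ to the two norms, with $c=\mu_k$ and $c=\nu_k$. □

## 4. Choosing the coefficients

### 4.1. The balanced rule

Fix $\rho>0$. With $\alpha_k$ and $A_k$ from (2), take

$$\tau_k=\frac{\alpha_k}{A_k},\qquad\mu_k=\frac{\rho}{2A_k},\qquad\nu_k=\frac1{2\rho A_k}. \tag{10}$$

**Proposition 4.1.** (Rate of the balanced rule) *The coefficients (10) are admissible, and*

$$\operatorname{Gap}(\bar y^N,\bar u^N)\le\frac{\rho R_x^2+R_w^2/\rho}{4A_N}.$$

*Moreover:*

*(i) $A_N\le N$, with equality if and only if $\kappa_k\le k$ for all $k\le N$.*

*(ii) $\frac12\sum_{k\le N}\min\{A_N^{-1/2},\kappa_k^{-1/2}\}\le\sqrt{A_N}\le\sum_{k\le N}\kappa_k^{-1/2}$.*

*(iii) If $\kappa_k\le\kappa$ for all $k\le N$, then $A_N\ge N-2\kappa$ and $A_N\ge\min\{N/2,\,N^2/(4\kappa)\}$.*

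**Proof.** By (2), $\alpha_k$ is the largest $\alpha\le1$ with $\kappa_k\alpha^2\le A_{k-1}+\alpha$. In particular,

$$\alpha_k=\min\{1,\sqrt{A_k/\kappa_k}\}. \tag{11}$$

This gives (6b), while (6a) holds with equality. The bound on the gap is then (9).

Item (i) follows because $\alpha_k=1$ exactly when $\kappa_k\le A_{k-1}+1$. For (ii), use (11) and sum the inequalities

$$\frac{\alpha_k}{2\sqrt{A_k}}\le\sqrt{A_k}-\sqrt{A_{k-1}}\le\frac{\alpha_k}{\sqrt{A_k}}. \tag{12}$$

For (iii), an iteration with $\alpha_k<1$ increases $\sqrt{A_k}$ by at least $1/(2\sqrt\kappa)$ and ends with $A_k<\kappa$. There are thus fewer than $2\kappa$ such iterations, which proves the first bound. The second follows from (ii). □

### 4.2. Comparison with PH and BPH

When $t_k\equiv\rho$, rule (10) gives $a_k=b_k=1$ and

$$x^{k+1}=x^k+2(Py^k-x^k),\qquad w^{k+1}=w^k+2\rho\,Qy^k.$$

This is PH with relaxation factor two, and the aggregates are arithmetic means.

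The algorithms behave differently when the parameter is mistuned. Take identical one-dimensional scenarios with $C_s=[0,R_x]$ and $f_s(z)=-cz$, where $c=tR_x/(2N)$. With constant parameter $t$, both PH and BPH keep a zero multiplier and advance the primal iterate by $c/t$ per iteration. After $N$ iterations, every primal iterate, and every average of them, has objective error at least $tR_x^2/(4N)$.

For $t=\kappa\rho_*$ with $\kappa\ge1$, this error is $\kappa R_xR_w/(4N)$. With the same $t$ and with $\rho=\rho_*$, Algorithm 1 guarantees $R_xR_w/(2(N-2\kappa))$ whenever $N>2\kappa$.

### 4.3. A rule that needs no bound on the multipliers

A valid $R_x$ can be read off the sets $C_s$, whereas $R_w$ is rarely available.

**Corollary 4.2.** (Stopping test and total iteration count) *Suppose that (1) has a saddle point with $\|x^*\|\le R_x$, and that $0<t_{\min}\le t_k\le t_{\max}$. Given tolerances $\varepsilon,\varepsilon_f>0$, put $\Gamma_k=2/(k(k+1))$ and*

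$$\tau_k=\frac2{k+1},\qquad \mu_k=\frac{\varepsilon}{R_x^2}+t_{\max}\Gamma_k,\qquad \nu_k=\Gamma_k\max\Big\{\frac{R_x^2}{2\varepsilon},\frac1{t_{\min}}\Big\}.$$

*For every $R_w>0$, the gap is at most $\varepsilon$ once*

$$k\ge\frac{R_xR_w}{\varepsilon}+R_x\sqrt{\frac{2t_{\max}}{\varepsilon}}+R_w\sqrt{\frac{2}{t_{\min}\varepsilon}}. \tag{13}$$

*Furthermore, the test*

$$\bar F_k+\bar h_k+R_x\|P\bar u^k\|\le\varepsilon,\qquad\|Q\bar y^k\|\le\varepsilon_f$$

*implies $F(\bar y^k)\le v^*+\varepsilon$. It is satisfied whenever (13) holds with $R_w=\|w^*\|+\varepsilon/\varepsilon_f$.*

**Proof.** We have $\Gamma_k=(1-\tau_k)\Gamma_{k-1}$ for $k\ge2$, and $\tau_k^2\le2\Gamma_k$. Each term of the minimum in (6b) is at least $2\Gamma_k$, so the coefficients are admissible. Since $\Gamma_k\le2/k^2$, condition (13) makes the right side of (9) at most $\varepsilon$.

Let $T_k=\bar F_k+\bar h_k+R_x\|P\bar u^k\|$. By (4),

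$$T_k\ge F(\bar y^k)-v^*\ge-\|w^*\|\,\|Q\bar y^k\|.$$

Under (13) we also have $T_k+R_w\|Q\bar y^k\|\le\varepsilon$. Both claims about the test follow. □

## 5. Complexity analysis

### 5.1. The exact value of a parameter sequence

The minimum in (3) is attained, because $A_N(\rho)$ is continuous with values in $(0,N]$ and the numerator tends to infinity as $\rho\to0$ or $\rho\to\infty$.

**Theorem 5.1.** (Exact complexity) *Let $R_x,R_w>0$ and $K\ge N\ge1$.*

*(i) Fix $t_1,\dots,t_N>0$. Consider the methods that use at most $K$ rounds and whose positive parameters are $t_1,\dots,t_N$, in this order. Then*

$$\min_{\text{methods}}\ \sup_{\mathcal P(R_x,R_w)}\operatorname{Gap}=V(t_1,\dots,t_N),$$

*where the supremum also runs over the minimizers returned when $t=0$. Algorithm 1 attains this value with rule (10) and a minimizer $\rho$ of (3).*

*(ii) If the methods may instead choose their $N$ positive parameters adaptively, the value is $R_xR_w/(2N)$.*

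*Both lower bounds hold already for polyhedral programs with two equiprobable scenarios, in every dimension $n\ge6(K+1)$.*

The upper bounds follow from Proposition 4.1, with $t_k=\rho=\rho_*$ for (ii). The lower bounds are proved in Appendix A.2.

**Corollary 5.2.** (Effect of mistuning) *Let $\kappa_k^*=\max\{t_k/\rho_*,\rho_*/t_k\}$ and $V_N=V(t_1,\dots,t_N)$.*

*(i) $V_N\ge R_xR_w/(2N)$, with equality if and only if $\kappa_k^*\le k$ for all $k\le N$.*

*(ii) If $\kappa_k^*\le\kappa$ for all $k$ and $N>2\kappa$, then $V_N\le R_xR_w/(2(N-2\kappa))$.*

*(iii) If $\kappa_k^*=\kappa$ for all $k$, then*

$$\max\Big\{\frac1{2N},\frac{\kappa}{4N^2}\Big\}\le\frac{V_N}{R_xR_w}\le\max\Big\{\frac1N,\frac{2\kappa}{N^2}\Big\}.$$

*(iv) $V_N\to0$ if and only if $\sum_k\min\{\sqrt{t_k},1/\sqrt{t_k}\}=\infty$. In that case rule (10) drives the gap to zero for every $\rho>0$.*

**Proof.** For $c=\max\{\rho/\rho_*,\rho_*/\rho\}$, the numerator in (3) equals $(c+1/c)R_xR_w$. It is smallest only at $\rho=\rho_*$, so (i) follows from Proposition 4.1(i). Proposition 4.1(iii), with $\rho=\rho_*$, gives (ii) and the upper bound in (iii).

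For every $\rho$ we have $\kappa_k\ge\kappa_k^*/c$. Proposition 4.1(ii) then gives $A_N(\rho)\le c\,(\sum_{k\le N}(\kappa_k^*)^{-1/2})^2$, whence

$$V_N\ge\frac{R_xR_w}{4\big(\sum_{k\le N}(\kappa_k^*)^{-1/2}\big)^2}.$$

This completes (iii) and proves necessity in (iv).

Conversely, if $A_N(\rho)$ stays bounded, Proposition 4.1(ii) forces $\sum_k\kappa_k^{-1/2}<\infty$. The terms of this series are within constant factors of those in (iv). □

Item (iii) allows any pattern of the two values $\kappa\rho_*$ and $\rho_*/\kappa$. Alternating between a parameter that is too large and one that is too small therefore gives the same order of accuracy as keeping either one.

### 5.2. Feasible sets of bounded size

The class $\mathcal P(R_x,R_w)$ puts no common bound on the compact sets $C_s$, which is why dual evaluations do not affect Theorem 5.1. Let $\mathcal P_b(R_x,R_w)$ be the subclass in which $\|y\|\le R_x$ for all $y\in C_1\times\dots\times C_S$.

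For a relative accuracy $\varepsilon\in(0,1]$, define the weight of a round with parameter $t=r\rho_*$ by

$$\pi_\varepsilon(t)=\begin{cases}\varepsilon^2,&0\le r\le\varepsilon^3,\\ \sqrt{\varepsilon r},&\varepsilon^3\le r\le\varepsilon,\\ \varepsilon,&\varepsilon\le r\le1/\varepsilon,\\ \sqrt{\varepsilon/r},&r\ge1/\varepsilon.\end{cases}$$

**Theorem 5.3.** (Additive law) *On $\mathcal P_b(R_x,R_w)$, the following holds for parameters $t_k\ge0$, which may be chosen adaptively.*

*(i) A variant of Algorithm 1, given $R_x,R_w,\varepsilon$ and receiving the parameters one at a time, has gap at most $\frac32\varepsilon R_xR_w$ as soon as $\sum_k\pi_\varepsilon(t_k)\ge2$.*

*(ii) Suppose that a method uses at most $K$ rounds and keeps $\sum_k\pi_\varepsilon(t_k)\le\frac12$. For every $n\ge6(K+1)$, its worst-case gap over the polyhedral two-scenario programs of the class is at least $\frac38\varepsilon R_xR_w$.*

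**Proof.** Replacing $F$ by $F(R_x\,\cdot)/(R_xR_w)$ and $t$ by $t/\rho_*$, we may assume $R_x=R_w=1$. Item (ii) is proved in Appendix A.3.

For (i), use rule (10) with $\rho=1$, with one change. When $t_k<\varepsilon^3$, set

$$\alpha_k=\varepsilon,\qquad A_k=A_{k-1}+\varepsilon,\qquad\sigma_k=t_k,\qquad a_k=b_k=1.$$

In such an iteration $\tau_k/(2\mu_k)=\tau_k/(2\nu_k)=\varepsilon$ and $\|Q\hat y\|=\|Qy^k\|\le1$. Lemma 3.2 gives $E_k\le(1-\tau_k)E_{k-1}+\tau_k\varepsilon$. The other iterations satisfy $E_k\le(1-\tau_k)E_{k-1}$. Hence $E_N\le\varepsilon$ and, as in Theorem 3.3,

$$\operatorname{Gap}(\bar y^N,\bar u^N)\le\varepsilon+\frac1{2A_N}.$$

Suppose that $A_N<1/\varepsilon$. Then $\alpha_k/\sqrt{A_k}\ge\pi_\varepsilon(t_k)/\sqrt\varepsilon$ for all $k\le N$. This follows from (11) when $t_k\ge\varepsilon^3$, and from $\alpha_k=\varepsilon$ otherwise. Summing (12) gives

$$\sum_{k\le N}\pi_\varepsilon(t_k)\le2\sqrt{\varepsilon A_N}<2.$$

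A total weight of at least two therefore implies $A_N\ge1/\varepsilon$, which proves (i). □

Pure Lagrangian relaxation thus needs on the order of $\varepsilon^{-2}$ rounds. Any parameters in $[\varepsilon\rho_*,\rho_*/\varepsilon]$ need on the order of $\varepsilon^{-1}$. The two ends of that interval correspond to the smoothing parameters of [17] for the dual and for the primal function. The extra dual evaluation in BPH carries a fraction $\varepsilon$ of the weight of a round in this interval.

## 6. Final remarks

In PH, the number $t$ both regularizes the subproblems and balances primal against dual progress. Algorithm 1 separates these two roles. The balance is set in the coordination step, and the subproblem parameter can then move over a range that widens with $k$. It may be kept fixed to reuse a factorization, for example, or increased to improve the conditioning of the subproblems. The variable parameter and the stopping test sought in [3] are obtained without additional subproblems and with a bound on the total number of iterations.

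A larger bundle is compatible with the analysis. After any iteration, the aggregates may be replaced by valid ones with a smaller $E_k$. Minimizing $E_k$ over convex combinations of stored answers amounts to two independent quadratic programs. By Theorem 5.1, this cannot improve the optimal worst-case guarantee.

Our upper bounds concern the duality gap with exactly solved subproblems, and do not assert convergence of the iterates. The lower bounds concern deterministic methods in high dimension, with one scalar parameter per round. They do not rule out faster rates under error bounds such as the one assumed in [3].

## A. Lower bounds

### A.1. Technical results preliminary to Theorem 5.1

Let $n\ge6(K+1)$ and write $\mathbb R^n=U\oplus U^\perp$, with both subspaces of dimension at least $3(K+1)$. Let $J$ be the reflection equal to $I$ on $U$ and to $-I$ on $U^\perp$.

To a polyhedral convex function $\psi$ with compact domain we associate the program

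$$f_1+i_{C_1}=\psi,\qquad f_2+i_{C_2}=\psi\circ J,\qquad p_1=p_2=\tfrac12,\qquad\mathcal N=\{x_1=x_2\}. \tag{14}$$

A round for (14) amounts to two *queries* to $\psi$ with the same $t$. Each query has the form

$$\min_y\ \psi(y)+q^\top y+\frac t2|y|^2.$$

We store its answer as a triple $(y,u,\varphi)$, where $u=q+ty$ and $\varphi=\psi(y)$. The point $y$ solves the query exactly when $-u\in\partial\psi(y)$.

A *record* is a finite family of triples $(y_i,u_i,\varphi_i)$ whose *cuts*

$$c_i(z)=\varphi_i-u_i^\top(z-y_i)$$

satisfy $c_i(y_j)\le\varphi_j$ for all $i,j$.

The *envelope* of finitely many points of $\mathbb R^n\times\mathbb R$ is the largest convex function whose epigraph contains them. It is polyhedral with compact domain. Suppose that these points include every $(y_i,\varphi_i)$ and lie on or above every cut. Then their envelope $\psi$ satisfies $\psi(y_i)=\varphi_i$ and $-u_i\in\partial\psi(y_i)$, so it reproduces the record.

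A *witness of width* $\Delta>0$ is a triple $(x,w,\ell)\in U\times U^\perp\times\mathbb R$ such that

$$c_i(x)\le\ell,\qquad\varphi_i+w^\top y_i\ge\ell+\Delta\qquad\text{for all }i. \tag{15}$$

For the empty record, $(0,0,0)$ is a witness of any width.

**Lemma A.1.** (From a witness to a hard program) *Suppose that a record contains the answers given to a method that returns $(y,u)$, and also answers to a round with $t=0$ and multiplier $u$. Suppose that it has a witness of width $\Delta$ with $|x|\le R_x$ and $|w|\le R_w$.*

*Then some program (14) in $\mathcal P(R_x,R_w)$ reproduces the record and has $\operatorname{Gap}(y,u)\ge\Delta$. The domain of its function $\psi$ is the convex hull of $x$ and the $y_i$.*

**Proof.** For $v\in\{\ell,\ell+\Delta\}$, let $\psi_v$ be the envelope of the points $(y_i,\varphi_i)$ and $(x,v)$. By (15), it reproduces the record. Since $w^\top x=0$, (15) also shows that $x$ minimizes $\psi_v+w^\top(\cdot)$, with value $v$.

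As $Jx=x$ and $Jw=-w$, the pair $((x,x),(w,-w))$ is a saddle point of the associated program. Both programs therefore belong to $\mathcal P(R_x,R_w)$, and their optimal values are $\ell$ and $\ell+\Delta$.

They have the same value $h(u)$, because this value is determined by the record. Applying (4) to the first program gives $-h(u)-R_x\|Pu\|\le\ell$. For the second, (4) gives $F(y)+R_w\|Qy\|\ge\ell+\Delta$. The second program has the required gap. □

**Lemma A.2.** (Answering one round) *Let a record, built by at most $K$ earlier applications of this lemma, have the resulting witness $(x,w,\ell)$ of width $\Delta$. Let $t,\xi,\eta\ge0$ and $0\le\delta<\Delta$ satisfy one of the conditions*

$$\eta>0,\qquad t\Big(\frac{\Delta^2}{\eta^2}-\frac{\xi^2}4\Big)\le\delta, \tag{16a}$$

$$t,\xi>0,\qquad\frac1t\Big(\frac{\Delta^2}{\xi^2}-\frac{\eta^2}4\Big)\le\delta. \tag{16b}$$

*Then any round with parameter $t$ can be answered so that the enlarged record has a witness $(x',w',\ell')$ of width $\Delta-\delta$, with*

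$$|x'|^2=|x|^2+\xi^2,\qquad|w'|^2=|w|^2+\eta^2.$$

*The new answers lie in the convex hull of the old $y_i$, $x$ and $x+z$, for some $z\perp x$. One has $|z|^2=\xi^2/4+\Delta^2/\eta^2$ when (16a) is used, and $|z|\le\xi$ when (16b) is used.*

**Proof.** Choose unit vectors $e\in U$ and $d\in U^\perp$ orthogonal to all query vectors $q$ so far, including the current two, and to all earlier choices of $e,d$. In each subspace this imposes at most $3K+2$ linear conditions, so the choice is possible. The construction below keeps $x$, $w$ and all recorded vectors in the span of the queries and the chosen directions. Hence $e$ and $d$ are orthogonal to $x$, $w$ and the old $y_i,u_i$.

Let $z=\zeta e+\beta d$, with $\zeta,\beta$ to be chosen. Let $\psi$ be the envelope of the old points together with

$$(x,\ell+\Delta)\qquad\text{and}\qquad(x+z,\ell).$$

Since $c_i(x+z)=c_i(x)\le\ell$, this function reproduces the old record. Answer both queries using $\psi$. All the triples then come from one convex function, so they form a record.

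Put $x'=x+\xi e$ and $w'=w+\eta d$. For the old triples, the left sides in (15) are unchanged.

Let $(y,u,\varphi)$ be a new triple, with cut $c$. Write $(y,\varphi)$ as a convex combination of the points generating $\psi$, and let $\theta\in[0,1]$ be the weight of $(x+z,\ell)$. The components of $y$ and $u$ in the span of $e,d$ are $\theta z$ and $t\theta z$. Therefore

$$\varphi+w'^\top y\ge\ell+\Delta-\theta(\Delta-\eta\beta), \tag{17}$$

$$c(x')=c(x+z)+u^\top(z-\xi e)\le\ell+t\theta(|z|^2-\xi\zeta). \tag{18}$$

All generating points lie on or above $c$, and $c(y)=\varphi$. If $\theta>0$, it follows that $c(x+z)=\ell$. The inequality $c(x)\le\ell+\Delta$ then gives

$$t\theta|z|^2\le\Delta, \tag{19}$$

which also holds when $\theta=0$.

*Case (16a).* Take $\zeta=\xi/2$ and $\beta=\Delta/\eta$. The right side of (17) is $\ell+\Delta$. The right side of (18) is

$$\ell+t\theta\Big(\frac{\Delta^2}{\eta^2}-\frac{\xi^2}{4}\Big)\le\ell+\delta.$$

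Set $\ell'=\ell+\delta$.

*Case (16b).* Put $r=\xi\eta/(2\Delta)$ and $z=\xi(e+rd)/(1+r^2)$. Then $|z|^2=\xi\zeta=\xi^2/(1+r^2)$, so (18) gives $c(x')\le\ell$. Also,

$$\Delta-\eta\beta=\Delta\,\frac{1-r^2}{1+r^2}.$$

If $r\ge1$, this is nonpositive. If $r<1$, then (19) yields

$$\theta(\Delta-\eta\beta)\le\frac{\Delta^2(1-r^2)}{t\xi^2}=\frac1t\Big(\frac{\Delta^2}{\xi^2}-\frac{\eta^2}4\Big)\le\delta.$$

In both situations the right side of (17) is at least $\ell+\Delta-\delta$. Set $\ell'=\ell$. □

It remains to divide $R_x^2$ and $R_w^2$ among the rounds. The right shares come from the Lagrange multipliers of a convex program equivalent to (3).

**Lemma A.3.** (Optimal allocation) *For any $t_1,\dots,t_N>0$ there are $\xi_k,\eta_k\ge0$ and $\Delta_0\ge\dots\ge\Delta_N=V(t_1,\dots,t_N)$ such that*

$$\sum_k\xi_k^2=R_x^2,\qquad\sum_k\eta_k^2=R_w^2,$$

*and, for each $k$, one of the conditions (16) holds with*

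$$(t,\xi,\eta,\Delta,\delta)=(t_k,\xi_k,\eta_k,\Delta_{k-1},\Delta_{k-1}-\Delta_k).$$

**Proof.** *Step 1: a convex program with value $V$.* Fix $W_0=0$ and $W_N=1$. Over $\mu,\nu,W_1,\dots,W_{N-1}\ge0$, minimize $(\mu R_x^2+\nu R_w^2)/2$ subject to

$$\omega_k\le2\sqrt{\mu\nu},\qquad\omega_k\le\sqrt{2\mu W_k/t_k},\qquad\omega_k\le\sqrt{2t_k\nu W_k}\qquad(1\le k\le N), \tag{20}$$

where $\omega_k=W_k-W_{k-1}$. The right sides are concave, so the program is convex. Slater's condition holds at $W_k=k/N$ with $\mu,\nu$ large.

A feasible point has $\mu,\nu>0$. Write $\mu=\rho/(2A)$, $\nu=1/(2\rho A)$ and $B_k=AW_k$. The objective becomes $(\rho R_x^2+R_w^2/\rho)/(4A)$, and (20) becomes

$$B_k-B_{k-1}\le\min\{1,\sqrt{B_k/\kappa_k}\}.$$

By (2), $A_k(\rho)$ is the largest $B$ with $B-A_{k-1}(\rho)\le\min\{1,\sqrt{B/\kappa_k}\}$. Induction gives $B_k\le A_k(\rho)$, and so $A=B_N\le A_N(\rho)$. The objective is therefore at least $V$.

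Equality holds for a minimizer $\rho$ of (3), with $A=A_N(\rho)$ and $W_k=A_k(\rho)/A$. We work at this solution. There all $\omega_k$ are positive and the constraint functions are differentiable.

*Step 2: choice of multipliers.* Let $\lambda_{k,0},\lambda_{k,1},\lambda_{k,2}\ge0$ be Karush–Kuhn–Tucker multipliers for the three constraints in (20). We claim that they can be chosen with $\lambda_{k,1}\lambda_{k,2}=0$ for every $k$.

If the last two constraints are both active, then

$$\omega_k^2=2\sqrt{\mu\nu}\,W_k\ge\omega_kW_k.$$

This forces $k=1$ and $\omega_1=W_1=2\sqrt{\mu\nu}$, so the first constraint is active too. The gradients of the three constraint functions with respect to $(\mu,\nu,W_1)$ are then

$$\Big(-\frac{\omega_1}{2\mu},-\frac{\omega_1}{2\nu},1\Big),\qquad\Big(-\frac{\omega_1}{2\mu},0,\frac12\Big),\qquad\Big(0,-\frac{\omega_1}{2\nu},\frac12\Big),$$

with the last coordinate omitted if $N=1$. The first is the sum of the other two. We may thus subtract $\min\{\lambda_{1,1},\lambda_{1,2}\}$ from both of these multipliers and add it to $\lambda_{1,0}$. This proves the claim.

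*Step 3: the allocation.* For $1\le k\le N$, define

$$\Delta_{k-1}=\lambda_{k,0}+\lambda_{k,1}+\lambda_{k,2},\qquad \delta_k=\frac{(\lambda_{k,1}+\lambda_{k,2})\,\omega_k}{2W_k},$$

$$\xi_k^2=\frac{(\lambda_{k,0}+\lambda_{k,1})\,\omega_k}{\mu},\qquad\eta_k^2=\frac{(\lambda_{k,0}+\lambda_{k,2})\,\omega_k}{\nu}.$$

By complementarity, stationarity in $\mu$ and $\nu$ reads $\sum_k\xi_k^2=R_x^2$ and $\sum_k\eta_k^2=R_w^2$. Stationarity in $W_k$ reads $\Delta_k=\Delta_{k-1}-\delta_k$ for $k<N$. Define $\Delta_N$ by the same formula. Then

$$V=\frac12\sum_k(\mu\xi_k^2+\nu\eta_k^2)=\sum_k(\Delta_{k-1}\omega_k-\delta_kW_k)=\sum_k(\Delta_kW_k-\Delta_{k-1}W_{k-1})=\Delta_N.$$

In particular, every $\Delta_k$ is positive.

If $\lambda_{k,2}=0$, complementarity gives

$$\xi_k^2=\frac{\Delta_{k-1}\omega_k}{\mu},\qquad\eta_k^2=\frac{4\mu\lambda_{k,0}}{\omega_k},\qquad4t_k\delta_k=\frac{4\mu\lambda_{k,1}}{\omega_k}.$$

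Hence $\xi_k^2(\eta_k^2+4t_k\delta_k)=4\Delta_{k-1}^2$, which is (16b) with equality.

If $\lambda_{k,1}=0$, it gives

$$\eta_k^2=\frac{\Delta_{k-1}\omega_k}{\nu},\qquad\xi_k^2=\frac{4\nu\lambda_{k,0}}{\omega_k},\qquad\frac{4\delta_k}{t_k}=\frac{4\nu\lambda_{k,2}}{\omega_k}.$$

Hence $\eta_k^2(\xi_k^2+4\delta_k/t_k)=4\Delta_{k-1}^2$, which is (16a) with equality. □

### A.2. Proof of the lower bounds in Theorem 5.1

Fix $\gamma\in(0,1)$. Take the allocation of Lemma A.3, multiply every $\xi_k,\eta_k$ by $\gamma$, and multiply every $\Delta_k$ by $\gamma^2$. The conditions (16) are preserved.

Start from the empty record, with witness $(0,0,0)$ and width $\gamma^2\Delta_0$. Answer the $k$th round with positive parameter by Lemma A.2, using the $k$th scaled allocation. Answer each round with $t=0$ by (16a), with

$$\xi=\delta=0,\qquad\eta^2=\frac{(1-\gamma^2)R_w^2}{K+1}.$$

When the method returns $(y,u)$, add one more such round with multiplier $u$.

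The final witness has $|x|\le R_x$, $|w|\le R_w$ and width $\gamma^2V$. Lemma A.1 provides a program on which the gap is at least $\gamma^2V$. Letting $\gamma\to1$ proves (i).

For (ii), use instead

$$\xi_k=\frac{R_x}{\sqrt N},\qquad\eta_k=\frac{R_w}{\sqrt N},\qquad\Delta_k=\frac{R_xR_w}{2N}.$$

Here $\Delta_{k-1}^2/\eta_k^2=\xi_k^2/4$, so (16a) holds with $\delta=0$ whatever parameter the method selects. The same argument applies. □

### A.3. Proof of Theorem 5.3(ii)

Recall that $R_x=R_w=1$. Start with witness $(0,0,0)$ and width $\varepsilon/2$. For a round with parameter $t$, write $\pi=\pi_\varepsilon(t)$ and apply Lemma A.2 with

$$\xi^2=\eta^2=\pi,\qquad\delta=\varepsilon\pi/4.$$

The current width satisfies $\Delta\le\varepsilon/2$. We check the hypothesis in three cases.

- If $t<\varepsilon$, then $t\le\pi^2/\varepsilon$, so $t\Delta^2/\eta^2\le\delta$ and (16a) holds. Since $\pi\ge\varepsilon^2$, we have $|z|^2\le\pi/4+1/4$.
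- If $\varepsilon\le t\le1/\varepsilon$, then $\pi=\varepsilon$, so $\Delta^2/\xi^2\le\eta^2/4$ and (16b) holds.
- If $t>1/\varepsilon$, then $1/t=\pi^2/\varepsilon$, so $\Delta^2/(t\xi^2)\le\delta$ and (16b) holds.

The weights sum to at most $1/2$. Throughout the run we therefore have $|x|^2\le1/2$, $|w|^2\le1/2$ and $|x+z|^2\le3/4$. The width stays at least $\varepsilon/2-\varepsilon/8=3\varepsilon/8$.

Answer the additional round required by Lemma A.1 using (16a), with $t=\xi=\delta=0$ and $\eta^2=1/2$. Then $|w'|\le1$. Also $|z|^2=2\Delta^2\le1/2$, so $|x+z|\le1$.

The witness $x$ and all recorded points thus lie in the unit ball. The program given by Lemma A.1 belongs to $\mathcal P_b(1,1)$, and its gap is at least $3\varepsilon/8$. □

## References

[1] Y. Arjevani, O. Shamir: *Communication complexity of distributed convex learning and optimization*, Adv. Neural Inf. Process. Syst. 28 (2015).

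[2] F. Atenas, H. H. Bauschke, M. N. Dao, M. K. Tam: *Relocated fixed-point iterations with applications to variable stepsize resolvent splitting*, arXiv:2507.07428.

[3] F. Atenas, C. Sagastizábal: *A bundle-like progressive hedging algorithm*, J. Convex Analysis 30/2 (2023) 453–479.

[4] M. Barré, A. B. Taylor, F. Bach: *Principled analyses and design of first-order methods with inexact proximal operators*, Math. Programming 201 (2023) 185–230.

[5] K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao: *ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound*, arXiv:2608.16610.

[6] Y. Chen, G. Lan, Y. Ouyang: *Optimal primal-dual methods for a class of saddle point problems*, SIAM J. Optimization 24/4 (2014) 1779–1814.

[7] D. Davis, W. Yin: *Convergence rate analysis of several splitting schemes*, in: *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, Cham (2016) 115–163.

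[8] Y. Drori, A. Taylor: *On the oracle complexity of smooth strongly convex minimization*, J. Complexity 68 (2022) 101590.

[9] J. Eckstein, B. F. Svaiter: *A family of projective splitting methods for the sum of two maximal monotone operators*, Math. Programming 111 (2008) 173–199.

[10] O. Güler: *New proximal point algorithms for convex minimization*, SIAM J. Optimization 2/4 (1992) 649–664.

[11] B. S. He, H. Yang, S. L. Wang: *Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities*, J. Optimization Theory Appl. 106/2 (2000) 337–356.

[12] U. Jang, S. Das Gupta, E. K. Ryu: *Computer-assisted design of accelerated composite optimization methods: OptISTA*, arXiv:2305.15704.

[13] H. Li, Z. Lin: *Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis*, J. Sci. Computing 79 (2019) 671–699.

[14] D. A. Lorenz, Q. Tran-Dinh: *Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence*, Comput. Optim. Appl. 74 (2019) 67–92.

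[15] R. D. C. Monteiro, B. F. Svaiter: *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optimization 23/2 (2013) 1092–1125.

[16] A. S. Nemirovsky, D. B. Yudin: *Problem Complexity and Method Efficiency in Optimization*, Wiley, Chichester (1983).

[17] Yu. Nesterov: *Smooth minimization of non-smooth functions*, Math. Programming 103 (2005) 127–152.

[18] Yu. Nesterov: *Excessive gap technique in nonsmooth convex minimization*, SIAM J. Optimization 16/1 (2005) 235–249.

[19] Y. Ouyang, Y. Xu: *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Programming 185 (2021) 1–35.

[20] R. T. Rockafellar, R. J.-B. Wets: *Scenarios and policy aggregation in optimization under uncertainty*, Math. Oper. Res. 16/1 (1991) 119–147.

[21] S. Sabach, M. Teboulle: *Faster Lagrangian-based methods in convex optimization*, SIAM J. Optimization 32/1 (2022) 204–227.

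[22] A. B. Taylor, J. M. Hendrickx, F. Glineur: *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Programming 161 (2017) 307–345.

[23] Q. Tran-Dinh, O. Fercoq, V. Cevher: *A smooth primal-dual optimization framework for nonsmooth composite convex minimization*, SIAM J. Optimization 28/1 (2018) 96–134.

[24] B. Woodworth, N. Srebro: *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst. 29 (2016).
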